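\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vw}{\bm{w}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vx}{\bm{x}}
\newcommand{\sD}{\mathbb{D}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Adaptive Data Augmentation without Confidence Bounds:\\
A Short Proof of the ADAMAB Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive data augmentation alternates between generating samples of a
selected class and taking a gradient step on the enlarged dataset. Tang et
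al.\ select the class with a bandit algorithm, ADAMAB. Their main theorem
bounds the squared gradient norm after $T$ rounds by
$\bigO(\sqrt{\log T/T})$ plus the gradient shifting of the best class. Their
proof combines concentration inequalities, a regret analysis and a bound on
the class counts. In this paper, we prove the theorem with none of these.
The batch added in round $t$ is at most a $1/t$ fraction of the data, so
every choice of class is within $\bigO(1/t)$ of the best one. Together with
the standard descent inequality, this proves the theorem under the same
assumptions. The resulting bound has the better rate $\bigO(\log T/T)$ and
holds on every run of every selection rule.
\end{abstract}

\section{Introduction}

In few-shot training, the gradient computed on the available data can be far
from the gradient of the test loss. The squared distance between the two is
called the \emph{gradient shifting}. To reduce it, Tang et al.~\cite{tang}
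introduced ADAMAB, which uses an upper confidence bound (UCB) rule to decide
in each round which class receives new synthetic samples. Their main
theoretical result~\cite[Theorem~2]{tang} says that gradient descent with
ADAMAB approaches stationarity, up to the shifting that would remain after
augmenting the best class.

Their proof treats class selection as an estimation problem. It establishes a
vector Hoeffding inequality, builds a confidence interval for the shifting of
each class, and bounds the regret of a round by the width of an interval. It
then shows that a suitably enlarged exploration bonus keeps all class counts
comparable, so that the intervals shrink.

In this paper, we observe that nothing needs to be estimated. The theorem
compares the selected class with the best class \emph{for the same model and
the same earlier data}. The two gradients being compared differ only through
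the newest batch, whose weight is at most $1/t$. The regret of round $t$ is
therefore $\bigO(1/t)$, whichever class is selected.

Our contributions are the following.
\begin{enumerate}
\item[1)] We give a \textbf{short, self-contained proof of the ADAMAB
convergence theorem}. It consists of the descent inequality, one difference
of squares and a harmonic sum.
\item[2)] The same proof gives a \textbf{stronger statement}. The rate
improves to $\bigO(\log T/T)$, a supremum over rounds becomes an average, and
the constants do not depend on the number of classes, the batch size or the
exploration hyperparameter.
\item[3)] We show by an example that \textbf{the selection rule still
matters, through the last term of the bound}.
\end{enumerate}

\section{Related Works}

\subsection{Gradient Descent with Biased Gradients}
It is well known that biased gradient descent on a smooth function reaches
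stationarity up to the size of the bias; see Ajalloeian and
Stich~\cite[Lemmas~2 and~3]{as} and the references there. Theorem~1
of~\cite{tang} is a result of this kind, and so is our
Theorem~\ref{thm:gd}. We claim no novelty for it, and include its proof to
keep the paper self-contained.

\subsection{Adaptive Sampling with Bandits}
The closest work is~\cite{tang} itself, which contains the only earlier proof
of the theorem that we know. The difference-of-squares estimate that we use
already occurs in its Appendix~A.2, with the same constant. There it compares
the \emph{estimated} shiftings of two classes, as one step towards balancing
the class counts. Our observation is that the same estimate compares the
\emph{realized} shifting with the \emph{true} shifting of the best class,
which makes the rest of the bandit analysis unnecessary. The view of an arm
pull as a step of size about $1/t$ in the sampling proportions appears
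earlier in Berthet and Perchet~\cite{bp}.

\subsection{Data Reuse in Gradient Descent}
Full-batch gradient descent evaluates gradients at a point that depends on
the samples being averaged. Livni~\cite{livni}, building on Amir, Koren and
Livni~\cite{akl}, shows for Lipschitz convex losses that the empirical
gradient can then have constant bias as early as the second iterate.
Concentration along the trajectory therefore requires care. Our argument is
deterministic and is not affected by this dependence.

\section{Methodology}

\subsection{Problem Definition}
We work in the setting of~\cite{tang}. There are $K$ classes and a loss
$l(\vx;\vw)$ that is differentiable in $\vw\in\mathbb R^d$. The test loss is
$L(\vw)=\E[l(\vx;\vw)]$, and the loss of class $C$ is
$L_C(\vw)=\E[l(\vx;\vw)\mid C]$. As in~\cite{tang}, we take $L\ge0$. For a
dataset $\sD$, counted with multiplicity, $\nabla L(\sD;\vw)$ denotes the
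average of $\nabla l(\vx;\vw)$ over $\vx\in\sD$. Unmarked norms are
Euclidean.

Training starts from a fixed model $\vw_1$ and a dataset $\sD_0$ of size
$n_0\ge1$. Round $t\ge1$ selects a class and adds a batch $\sX_t$ of
$\Delta n\ge1$ samples of that class to $\sD_{t-1}$. This gives a dataset
$\sD_t$ of size $n_t=n_0+t\Delta n$, in which the new batch has weight
\begin{equation}\label{eq:weight}
  \lambda_t=\frac{\Delta n}{n_0+t\Delta n}\le\frac1t .
\end{equation}
The model is then updated by $\vw_{t+1}=\vw_t-\eta\vg_t$, where
$\vg_t=\nabla L(\sD_t;\vw_t)$. We compare $\vg_t$ with the vector $\vg_t(C)$
in which the batch gradient is replaced by the true gradient of class $C$:
\begin{equation}\label{eq:g}
\begin{aligned}
  \vg_t&=(1-\lambda_t)\nabla L(\sD_{t-1};\vw_t)
         +\lambda_t\nabla L(\sX_t;\vw_t),\\
  \vg_t(C)&=(1-\lambda_t)\nabla L(\sD_{t-1};\vw_t)
         +\lambda_t\nabla L_C(\vw_t).
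\end{aligned}
\end{equation}
The realized shifting and the true shifting of class $C$ are, as
in~\cite[Section~3.3 and Appendix~A.2]{tang},
\[
  \delta_t^2=\norm{\vg_t-\nabla L(\vw_t)}^2,
  \qquad
  \delta_t^2(C)=\norm{\vg_t(C)-\nabla L(\vw_t)}^2 .
\]

\subsection{Training with Gradient Shifting}
Smoothness reduces convergence to a bound on the average shifting. The proof
is in Appendix~\ref{app:gd}.

\begin{assumption}[$\beta$-smoothness]\label{ass:smooth}
The gradient $\nabla L$ exists and is $\beta$-Lipschitz on $\mathbb R^d$.
\end{assumption}

\begin{theorem}[Biased Gradient Descent]\label{thm:gd}
Under Assumption~\ref{ass:smooth}, if $0<\eta\le1/\beta$, then for all
$T\ge1$,
\[
  \frac1T\sum_{t=1}^T\norm{\nabla L(\vw_t)}^2
  \le\frac{2L(\vw_1)}{\eta T}+\frac1T\sum_{t=1}^T\delta_t^2 .
\]
\end{theorem}

\subsection{ADAMAB}
ADAMAB estimates $\nabla L_C$ by the average gradient of the $n_{C,t-1}$
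samples of class $C$ in $\sD_{t-1}$, and estimates $\nabla L$ by the mean of
these $K$ averages. Substituting both in $\delta_t^2(C)$ gives
$\hat\delta_t^2(C)$. The selected class maximizes
$-\hat\delta_t^2(C)+\alpha/\sqrt{n_t\,n_{C,t-1}}$, where $\alpha$ is the
exploration hyperparameter.

\begin{assumption}[$\ell_\infty$-bounded gradients]\label{ass:bound}
For all $\vx$ and $\vw$, $\norm{\nabla l(\vx;\vw)}_\infty\le G$.
\end{assumption}

Theorem~2 of~\cite{tang} states that under these two assumptions, with
$\eta\le1/\beta$ and a suitable $\alpha>0$,
\begin{equation}\label{eq:target}
  \inf_{t\le T}\E\norm{\nabla L(\vw_t)}^2
  \le\bigO\Big(\frac1T\Big)+\bigO\Big(\sqrt{\frac{\log T}{T}}\Big)
  +\sup_t\inf_C\delta_t^2(C).
\end{equation}
The last term depends on the run. Since \eqref{eq:target} is obtained
in~\cite{tang} by taking expectations, that term is understood in
expectation, or as an upper bound over all runs. The following theorem covers
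both readings. We prove it in Appendix~\ref{app:main}.

\begin{theorem}[Convergence under Any Selection Rule]\label{thm:main}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:bound} hold and that
$0<\eta\le1/\beta$. However the classes and batches are chosen, every run
satisfies, for all $T\ge1$,
\begin{equation}\label{eq:path}
  \frac1T\sum_{t=1}^T\norm{\nabla L(\vw_t)}^2
  \le\frac{2L(\vw_1)}{\eta T}+\frac{8dG^2(1+\log T)}{T}
  +\frac1T\sum_{t=1}^T\inf_C\delta_t^2(C).
\end{equation}
In particular, ADAMAB with any $\alpha$ satisfies
\begin{equation}\label{eq:exp}
  \inf_{t\le T}\E\norm{\nabla L(\vw_t)}^2
  \le\frac{2L(\vw_1)/\eta+8dG^2}{T}+8dG^2\sqrt{\frac{\log T}{T}}
  +\sup_{t\le T}\E\inf_C\delta_t^2(C).
\end{equation}
\end{theorem}

The last term of \eqref{eq:exp} is at most $\E\sup_t\inf_C\delta_t^2(C)$ and
at most $\sup_t\inf_C\E\,\delta_t^2(C)$. Thus \eqref{eq:target} follows
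wherever the expectation is placed. Its version with no expectation on either
side follows from \eqref{eq:path}.

\section{An Example}\label{sec:example}
This section illustrates the last term of \eqref{eq:path} and is not used in
the proofs. Take two equally likely classes, consisting of the single points
$x=-1$ and $x=1$, and let
\[
  l(x;w)=2-\cos w+x\sin w,\qquad L(w)=2-\cos w .
\]
The assumptions hold with $d=\beta=1$ and $G=\sqrt2$. Set $\sD_0=\{-1,1\}$,
$\Delta n=1$, $\eta=1/2$ and $w_1=-\pi/4$. If $m_t$ is the mean of $\sD_t$,
then $g_t=\sin w_t+m_t\cos w_t$.

\paragraph{Does averaging the last term help?}
Here $\hat\delta_t(C)=\delta_t(C)$. When one class is a sample behind, it has
zero shifting and the larger bonus, so ADAMAB with $\alpha>0$ selects it.
Hence $|m_t|\le1/(t+2)$ and $\inf_C\delta_t^2(C)\le1/(t+2)^2$, and the whole
right side of \eqref{eq:path} is $\bigO(\log T/T)$. In contrast, the last
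term of \eqref{eq:target} is at least $\inf_C\delta_1^2(C)=1/18$ for every
$T$.

\paragraph{Does the selection rule still matter?}
Suppose instead that class $1$ is always selected, so that
$m_t=t/(t+2)\in[1/3,1]$. The update $w\mapsto w-(\sin w+m_t\cos w)/2$ is
increasing, and it moves neither endpoint of $[-\pi/4,-\arctan(1/3)]$
outwards. The iterates stay in this interval, so
$L'(w_t)^2=\sin^2w_t\ge1/10$ for all $t$. This rule also satisfies
\eqref{eq:path}, but the last term does not tend to zero.

\section{Conclusions}
The ADAMAB convergence theorem follows from smoothness and the small weight
of the newest batch. This gives a shorter proof and a better rate, for every
selection rule. A good rule helps by keeping the last term of the bound
small, which neither the original theorem nor ours guarantees in general.

\appendix
\section{Convergence Analysis}

\subsection{Biased Gradient Descent}\label{app:gd}
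\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Integrating the $\beta$-Lipschitz gradient along a segment gives
$L(\vw+\vh)-L(\vw)\le\langle\nabla L(\vw),\vh\rangle+\frac\beta2\norm{\vh}^2$.
With $\vh=-\eta\vg_t$ and $\beta\eta\le1$, this yields
\[
  \frac2\eta\big(L(\vw_{t+1})-L(\vw_t)\big)
  \le\norm{\vg_t}^2-2\langle\nabla L(\vw_t),\vg_t\rangle
  =\delta_t^2-\norm{\nabla L(\vw_t)}^2 .
\]
Sum over $t\le T$, use $L(\vw_{T+1})\ge0$, and divide by $T$.
\end{proof}

\subsection{Convergence under Any Selection Rule}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By dominated convergence, $\nabla L$ and $\nabla L_C$ are expectations of
sample gradients. Every gradient below, including $\vg_t$ and $\vg_t(C)$, is
thus an average of sample gradients, and has $\ell_\infty$-norm at most $G$.

Fix a round $t$ and any class $C$. The earlier data cancel in \eqref{eq:g},
so by \eqref{eq:weight},
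\[
  \norm{\vg_t-\vg_t(C)}_\infty
  =\lambda_t\norm{\nabla L(\sX_t;\vw_t)-\nabla L_C(\vw_t)}_\infty
  \le\frac{2G}{t}.
\]
Therefore
\begin{equation}\label{eq:key}
  \delta_t^2-\delta_t^2(C)
  =\big\langle\vg_t-\vg_t(C),\ \vg_t+\vg_t(C)-2\nabla L(\vw_t)\big\rangle
  \le d\cdot\frac{2G}{t}\cdot4G .
\end{equation}
Since $C$ is arbitrary, $\delta_t^2\le\inf_C\delta_t^2(C)+8dG^2/t$. Inserting
this in Theorem~\ref{thm:gd} and using $\sum_{t\le T}1/t\le1+\log T$ gives
\eqref{eq:path}.

For \eqref{eq:exp}, take expectations in \eqref{eq:path}. An average lies
between its smallest and largest terms, and
$(\log T)/T\le\sqrt{(\log T)/T}$ because $0\le(\log T)/T\le1$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:key} replaces the concentration, regret and class-count
arguments of~\cite[Appendix~A.2]{tang}. It also avoids two steps there that
would need further justification. First, a Hoeffding bound for i.i.d.\
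vectors is applied to sample gradients at $\vw_t$, although $\vw_t$ depends
on those samples. Second, the realized shifting $\delta_t^2$ is identified
with the true shifting of the selected class, which omits the randomness of
the new batch.
\end{remark}

\begin{remark}
Tang et al.\ take $\alpha$ to grow with $T$, and argue that their enlarged
exploration bonus is necessary for convergence~\cite[Remark~1]{tang}.
Theorem~\ref{thm:main} shows that \eqref{eq:target} needs neither choice, and
holds even for $\alpha=0$. Exploration can still be useful, because the last
term is evaluated along the trajectory that the rule itself produces
(Section~\ref{sec:example}).
\end{remark}

\end{document}
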